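\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf Matched Groups of Any Size: a Berry--Esseen Bound with an Absolute Constant}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{18pt}
{\footnotesize
\noindent{\sc Summary -}
A population is divided at random into groups of prescribed sizes, and each group receives a score which may be any function of its members. For groups of equal size we show that the standardized total score is within Kolmogorov distance $13\beta$ of the normal, where $\beta$ is a truncated Lyapunov ratio. The constant is the same for every group size. For unequal groups one more term appears, and its order is optimal. For pairs, the result removes the maximum term from the bound of Goldstein and Rinott, and lowers the constant in Ghosh's third moment bound from about $6\times10^7$ to $71$.
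}

\section{Introduction}

Three examples indicate the statistics to be studied.

{\bf Example 1.} An even number $n$ of subjects are arranged in pairs, and $e_{ab}=e_{ba}$ measures the similarity of subjects $a$ and $b$, with $e_{aa}=0$. To decide whether partners are unusually alike, Goldstein and Rinott (2003) refer the observed total to the law of $U=\sum_a e_{a\pi(a)}$, where $\pi$ is a uniformly chosen involution without fixed points.

{\bf Example 2.} Subjects often come in larger groups, such as households, wards or classrooms. The similarity within a group may then be measured by its diameter, by the length of its minimal spanning tree, or by the number of members giving the most common response. None of these is a sum of pair scores. The permutation test forms the groups again at random and adds their scores. The size of a group may well exceed the number of groups, so an error bound for this test should not deteriorate as the groups grow.

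{\bf Example 3.} Suppose there are $k$ samples of size $m$, and a matched set takes one member from each sample. The null distribution is now generated by independent permutations of the samples. The same statistic arises in Latin hypercube sampling, which estimates the integral of a function on $[0,1]^k$ from $m$ points. There $k$ is the dimension, and is often large.

The following framework contains all three. The subjects $1,\ldots,n$ are divided into strata $V_1,\ldots,V_s$ of sizes $n_1,\ldots,n_s$. In Examples 1 and 2, $s=1$. Fix $m\ge2$ and positive numbers $p_1,\ldots,p_m$ with sum one, such that every $p_jn_l$ is an integer. Let $(B_1,\ldots,B_m)$ be uniform over the ordered partitions of the subjects with $|B_j\cap V_l|=p_jn_l$ for all $j,l$. Let $\xi_1,\ldots,\xi_m$ be random elements, independent of each other and of the partition, and set
\begin{equation}\label{U}
U=\sum_{j=1}^m e_j,\qquad e_j=e_j(B_j,\xi_j),
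\end{equation}
where the real scores $e_j$ are arbitrary apart from having finite variance. The $\xi_j$ allow for extra randomization, such as the position of a Latin hypercube point within its cell. We assume $\sigma^2=\var(U)>0$, and with $\Phi$ the standard normal distribution function we write
$$
W=\frac{U-EU}{\sigma},\qquad \delta=\sup_{x}|P(W\le x)-\Phi(x)|.
$$

When the groups are singletons, $U$ is the statistic of Hoeffding (1951). Bolthausen (1984) bounded $\delta$ by a multiple of the Lyapunov ratio. Chen and Fang (2015) gave an explicit constant and allowed random scores, and Frolov (2014) and Roos (2022) obtained bounds in terms of truncated moments. For Edgeworth and moderate deviation refinements in that case see Schneller (1989) and Liu, Liu and Lu (2026). For Latin hypercube sampling, Owen (1992) proved a central limit theorem, and Loh (1996) a Berry--Esseen bound whose constant depends on the dimension.

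For the pairs of Example 1, let a plus sign denote summation over an index, and put $d_{aa}=0$ and
$$
d_{ab}=e_{ab}-\frac{e_{a+}+e_{b+}}{n-2}+\frac{e_{++}}{(n-1)(n-2)},\qquad a\ne b.
$$
With $\alpha=\max|d_{ab}-d_{a'b'}|$, Goldstein and Rinott (2003) proved for $n\ge10$ that
\begin{equation}\label{GR}
\delta\le 86\,n^{1/2}\frac{(\sum_{a,b} d_{ab}^4)^{1/2}}{\sum_{a,b} d_{ab}^2}
+\frac{243\,\alpha^3n^{5/2}}{(\sum_{a,b} d_{ab}^2)^{3/2}}.
\end{equation}
Goldstein (2005) treated other cycle types, again in terms of the largest entry. The result closest to ours is that of Ghosh (2009), who showed for pairs that
\begin{equation}\label{Gh}
\delta\le 61{,}702{,}446\ \frac{\sum_{a,b}|d_{ab}|^3}{n\sigma^3}.
\end{equation}

These three papers use couplings which alter the permutation in a few places. Forcing $k$ given subjects into one group may disturb $k$ other groups, so a direct use of such couplings gives constants that grow with $k$. We know of no earlier bound for (\ref{U}) that is uniform in the group sizes. Our proof uses no coupling. It expands the characteristic function in elementary symmetric sums, and bounds each sum by merging groups at random.

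Adding $\sum_{i\in B_j}w_i$ to every score changes $U$ only by a constant, so the scores must be centered before their moments can be informative. For $i\in V_l$ let
\begin{equation}\label{d}
w_i=\frac{n_l-1}{n_l}\sum_{j=1}^m\frac{p_j}{1-p_j}\{E(e_j\mid i\in B_j)-Ee_j\},
\qquad d_j=e_j-Ee_j-\sum_{i\in B_j}w_i.
\end{equation}
Define
$$
\tau^2=\sum_{j=1}^mEd_j^2,\qquad Y_j=\frac{d_j}{\tau},\qquad
\beta=\sum_{j=1}^mE\{Y_j^2\min(|Y_j|,6)\},\qquad p=\max_jp_j.
$$

\begin{theorem}\label{main}
For $U$ as in (\ref{U}) we have $U-EU=\sum_jd_j$,
\begin{equation}\label{var}
|\sigma^2-\tau^2|\le\frac{p}{(1-p)^2}\,\tau^2,
\end{equation}
and
\begin{equation}\label{bound}
\delta\le13\max(\beta,\sqrt p).
\end{equation}
If the groups have equal size then, for any such size and any number of strata,
\begin{equation}\label{equal}
\delta\le13\beta\le13\,\frac{\sum_jE|d_j|^3}{(\sum_jEd_j^2)^{3/2}}.
\end{equation}
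Both bounds also hold if $W$ is standardized by $\tau$ in place of $\sigma$.
\end{theorem}

In particular, Lindeberg's condition for the $Y_j$ and $p\to0$ together imply asymptotic normality. If $m$ equal groups are scored by the same rule, (\ref{equal}) gives
$$
\delta\le\frac{13}{\sqrt m}\,\frac{E|d_1|^3}{(Ed_1^2)^{3/2}},
$$
which has the form of the classical bound for $m$ independent summands. For Latin hypercube sampling the constant is thus free of the dimension.

In Example 1 the pair $\{a,b\}$ has score $2e_{ab}$, and (\ref{d}) turns this into $2d_{ab}$. Hence, using the Cauchy--Schwarz inequality in the second step,
\begin{equation}\label{pairs}
\delta\le13\sqrt{2(n-1)}\,\frac{\sum_{a,b}|d_{ab}|^3}{(\sum_{a,b} d_{ab}^2)^{3/2}}
\le19\,n^{1/2}\frac{(\sum_{a,b} d_{ab}^4)^{1/2}}{\sum_{a,b} d_{ab}^2}.
\end{equation}
So (\ref{GR}) holds with $19$ and $0$ in place of $86$ and $243$. Goldstein and Rinott's formula $\sigma^2=2(n-2)\sum d_{ab}^2/\{(n-1)(n-3)\}$ shows that the middle expression in (\ref{pairs}) equals
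$$
\frac{52}{n-1}\Big(\frac{n-2}{n-3}\Big)^{3/2}\frac{\sum_{a,b}|d_{ab}|^3}{\sigma^3}.
$$
Thus (\ref{Gh}) holds with the constant $71$ for $n\ge10$.

We do not claim that $13$ is the best constant. The order $\beta$ cannot be improved, since scores depending only on the $\xi_j$ give arbitrary sums of independent variables. The term $\sqrt p$ is also needed.

\begin{proposition}\label{lower}
There are absolute constants $c,C>0$ such that, for every $\eta\in(0,1)$, there are examples with one stratum and arbitrarily small $p$ in which
$$
\beta\le C\eta^3\sqrt p\qquad\mbox{and}\qquad\delta\ge c\eta\sqrt p.
$$
Consequently no bound of the form $\delta\le C'\beta+o(\sqrt p)$, as $p\to0$, holds for unequal groups.
\end{proposition}

\section{Proof of Theorem 1}

Section \ref{mv} deals with the centering and proves (\ref{var}). Section \ref{pr} contains the main estimate, Lemma \ref{key}, from which (\ref{bound}) and (\ref{equal}) are derived in Section \ref{na}.

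\subsection{Mean and Variance of $U$}\label{mv}

Write $\|X\|=(E|X|^2)^{1/2}$. Call $A$ a {\em $q$-set} if $|A\cap V_l|=qn_l$ for every $l$. Let $\mathcal H$ be the space of vectors in $\mathbb C^n$ which sum to zero on each stratum, with
$$
\langle u,v\rangle=\sum_{l=1}^s\frac{n_l}{n_l-1}\sum_{i\in V_l}u_i\overline{v_i},
\qquad |u|^2=\langle u,u\rangle.
$$
For $u\in\mathcal H$ put $u(A)=\sum_{i\in A}u_i$, and call such a function of $A$ {\em additive}. If $A$ is a uniform $q$-set, the variance formula for simple random sampling gives
\begin{equation}\label{srs}
Eu(A)=0,\qquad \|u(A)\|^2=q(1-q)|u|^2.
\end{equation}
Call a function of $A$ {\em residual} if it is orthogonal to the constants and to all additive functions. For $0<q<1$, every function of $A$ has a unique orthogonal decomposition
\begin{equation}\label{dec}
\mu+u(A)+f(A),\qquad \mu\in\mathbb C,\quad u\in\mathcal H,\quad f\mbox{ residual}.
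\end{equation}
We call $u$ its {\em coefficient}.

The next lemma is a form of the known spectral description of inclusion matrices. Its proof uses the standard up and down operators, as in Stanley (2013).

\begin{lemma}\label{proj}
Let $A$ be a uniform $q$-set and $B$ a uniform $q'$-set within $A$, where $0<q'\le q\le1$ and $q'<1$. Then $E(u(B)\mid A)=(q'/q)u(A)$ for $u\in\mathcal H$. If $f$ is residual then so is $E(f(B)\mid A)$, and
$$
\|E(f(B)\mid A)\|\le\rho\,\|f(B)\|,\qquad\mbox{where}\quad
\rho=\frac{q'(1-q)}{q(1-q')}\le\frac{q'}q.
$$
\end{lemma}

\noindent{\bf Proof}: The first claim is immediate, and taking complements gives $E(u(A)\mid B)=u(B)(1-q)/(1-q')$. The two conditional expectation operators are adjoint, and both preserve constants and additive functions. Hence both preserve residual functions. By (\ref{srs}), $E(\,\cdot\mid A)$ multiplies the norm of an additive function by $\sqrt\rho$.

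Suppose first that $s=1$. Let $R_k$ be the space of residual functions on subsets of size $k$, with the inner product given by counting measure. Note that $R_1=R_{n-1}=\{0\}$. The operators
$$
\mathsf Uf(A)=\sum_{i\in A}f(A\setminus\{i\}),\qquad
\mathsf Df(B)=\sum_{i\notin B}f(B\cup\{i\})
$$
are adjoint. They are multiples of conditional expectations, so they preserve residual functions. On functions of subsets of size $k$ they satisfy $\mathsf{DU}-\mathsf{UD}=(n-2k)I$. The squared norm $N_k$ of $\mathsf U:R_k\to R_{k+1}$ therefore obeys $N_1=0$ and $N_k\le N_{k-1}+n-2k$ for $2\le k\le n-2$. By induction, $N_k\le(k-1)(n-k-2)$ for $1\le k\le n-2$.

Returning to probability norms, conditional expectation from size $k$ to size $k+1$ has squared norm on $R_k$ at most
$$
\frac{(k-1)(n-k-2)}{(k+1)(n-k)}\le\left(\frac{k(n-k-1)}{(k+1)(n-k)}\right)^2.
$$
The right side is trivially a valid bound for $k=n-1$ as well. We may obtain $B$ from $A$ by deleting uniformly chosen elements one at a time. The product of the bounds for $q'n\le k<qn$ telescopes to $\rho^2$.

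For several strata, $E(\,\cdot\mid A)$ is the tensor product of the operators for the separate strata. Each factor respects (\ref{dec}), with norms at most $1$, $\sqrt\rho$ and $\rho$ on the three parts. The residual space is the orthogonal sum of the tensor products having a residual factor or at least two additive factors. On each of these the norm is at most $\rho$, and their images are orthogonal. $\Box$

\medskip
If $u$ is the coefficient of $E(e_j\mid B_j)$ and $i\in V_l$, then
$$
E(e_j\mid i\in B_j)-Ee_j=E(u(B_j)\mid i\in B_j)=\frac{n_l(1-p_j)}{n_l-1}\,u_i.
$$
Thus the vector $w$ in (\ref{d}) is the average of these $m$ coefficients with weights $p_j$. In particular $w\in\mathcal H$, which gives $\sum_jd_j=U-EU$ and so $\tau>0$. Moreover,
\begin{equation}\label{center}
E(d_j\mid B_j)=v_j(B_j)+g_j,\qquad\mbox{with}\quad\sum_jp_jv_j=0,
\end{equation}
where $v_j\in\mathcal H$ and $g_j$ is a residual function of $B_j$.

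For $j\ne k$, apply Lemma \ref{proj} with $B=B_j$ and $A$ the complement of $B_k$. Since $u(A)=-u(B_k)$, residual functions of $A$ are residual functions of $B_k$, and we obtain
$$
Ed_jd_k=-p_jp_k\langle v_j,v_k\rangle+Eg_jg_k,\qquad
|Eg_jg_k|\le\frac{p_jp_k}{(1-p)^2}\|g_j\|\,\|g_k\|.
$$
Sum over $j\ne k$, and use (\ref{center}), (\ref{srs}) and $\sum_jp_j^2\le p$:
\begin{align*}
|\sigma^2-\tau^2|&\le\sum_jp_j^2|v_j|^2+\frac{(\sum_jp_j\|g_j\|)^2}{(1-p)^2}\\
&\le\frac p{(1-p)^2}\sum_j\left(\|v_j(B_j)\|^2+\|g_j\|^2\right)\le\frac{p\,\tau^2}{(1-p)^2}.
\end{align*}
This proves (\ref{var}).

\subsection{Expectations of Products}\label{pr}

For singletons the following inequality is due to Carlen, Lieb and Loss (2006). For larger sets see Barthe, Cordero-Erausquin, Ledoux and Maurey (2011) and, in the language of permanents and hafnians, Roos (2019). We include the semigroup argument of the first two papers.

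\begin{lemma}\label{CLL}
Let $(A_1,\ldots,A_r)$ be uniform over the ordered partitions of a stratified population with prescribed values, possibly zero, of $|A_c\cap V_l|$. Then for any complex functions $F_c$,
$$
\Big|E\prod_{c=1}^rF_c(A_c)\Big|\le\prod_{c=1}^r\|F_c(A_c)\|.
$$
The same holds for the color classes of a finite set whose elements are colored independently and uniformly with $r$ colors.
\end{lemma}

\noindent{\bf Proof}: We may assume $F_c>0$. Let $\mathcal LG=\sum_\theta(G\circ\theta-G)$, where $\theta$ ranges over the transpositions of two subjects in the same stratum, acting on partitions. This generates an irreducible chain with uniform stationary law, and $\mathcal L$ maps functions of $A_c$ to functions of $A_c$. Put
$$
G_c=(e^{t\mathcal L}F_c^2)^{1/2},\qquad G=\prod_cG_c,\qquad x_{c,\theta}=\frac{G_c\circ\theta}{G_c}.
$$
A transposition changes at most two of the sets, and $(x^2+y^2)/2\ge xy$. Therefore
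$$
\frac{\partial G}{\partial t}=\frac G2\sum_\theta\sum_c(x_{c,\theta}^2-1)
\ge G\sum_\theta\Big(\prod_cx_{c,\theta}-1\Big)=\mathcal LG.
$$
Since $E\mathcal LG=0$, $EG$ is nondecreasing in $t$. Its value at $0$ and its limit at infinity are the two sides of the inequality.

For the last claim, replace each element of the set by a stratum of $r$ subjects, one of them marked, and let every $A_c$ take one subject from each stratum. The indices of the sets receiving the marked subjects are independent uniform colors, and the $c$th color class is a function of $A_c$. $\Box$

\medskip
In the next lemma the additive parts of the summands matter mainly through their weighted average. By (\ref{center}), this average vanishes for the $d_j$.

\begin{lemma}\label{key}
Let $h_j=\mu_j+u_j(B_j)+f_j$ be complex functions of $B_j$, decomposed as in (\ref{dec}). Put
$$
\mu=\sum_j\mu_j,\qquad a=\sum_j|\mu_j|^2+\Big|\sum_jp_ju_j\Big|^2,\qquad
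b=\frac{3p}{1-p}\sum_j\|h_j-\mu_j\|^2.
$$
Then for $2\le r\le m$ the sum $S_r=\sum_{j_1<\cdots<j_r}E(h_{j_1}\cdots h_{j_r})$ satisfies
$$
|S_r|\le\frac{r^r}{r!}\left(\frac{|\mu|^2}{r^2}+\frac ar+b\right)^{r/2}.
$$
\end{lemma}

\noindent{\bf Proof}: We start with a device familiar from decoupling; see de la Pe\~na and Gin\'e (1999). Color the indices $1,\ldots,m$ uniformly with $r$ colors, independently of each other and of the partition, and let $J_1,\ldots,J_r$ be the color classes. A given set of $r$ indices receives $r$ different colors with probability $r!/r^r$, so
$$
S_r=\frac{r^r}{r!}\,E\prod_{c=1}^r\sum_{j\in J_c}h_j.
$$
For a fixed set $J$ of indices let
$$
A_J=\bigcup_{j\in J}B_j,\qquad N(J)=\Big\|E\Big(\sum_{j\in J}h_j\,\Big|\,A_J\Big)\Big\|.
$$
Given the coloring, $(A_{J_1},\ldots,A_{J_r})$ is a uniform partition with prescribed sizes. Given also these sets, they are divided into their groups independently and uniformly. Applying Lemma \ref{CLL} first to this partition and then to the coloring, we get
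\begin{equation}\label{twice}
|S_r|\le\frac{r^r}{r!}\,E\prod_{c=1}^rN(J_c)\le\frac{r^r}{r!}\{EN(J)^2\}^{r/2},
\end{equation}
where now $J$ contains each index independently with probability $1/r$.

It remains to bound $EN(J)^2$. Put $q=\sum_{j\in J}p_j$, and read quotients by $q$ as zero when $J$ is empty. By Lemma \ref{proj} and (\ref{srs}),
$$
N(J)^2\le\Big|\sum_{j\in J}\mu_j\Big|^2+\frac1q\Big|\sum_{j\in J}p_ju_j\Big|^2
+\Big(\sum_{j\in J}\frac{p_j}q\|f_j\|\Big)^2.
$$
Let $u^*=\sum_{j=1}^mp_ju_j$ and $\tilde u_j=u_j-u^*$. Expanding the second term and applying Jensen's inequality to the third yields
\begin{equation}\label{NJ}
N(J)^2\le\Big|\sum_{j\in J}\mu_j\Big|^2+q|u^*|^2
+2\,\mathrm{Re}\Big\langle u^*,\sum_{j\in J}p_j\tilde u_j\Big\rangle+\frac Qq,
\end{equation}
where
$$
Q=\Big|\sum_{j\in J}p_j\tilde u_j\Big|^2+\sum_{j\in J}p_j\|f_j\|^2.
$$
The first two terms of (\ref{NJ}) have total expectation at most $|\mu|^2/r^2+a/r$. The third has mean zero, because $\sum_{j=1}^mp_j\tilde u_j=0$.

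For the last term put $\nu_j=p_j|\tilde u_j|^2+\|f_j\|^2$ and $\nu=\sum_{j=1}^m\nu_j$. A variance computation and the Cauchy--Schwarz inequality give, respectively,
$$
EQ\le\frac1r\sum_{j=1}^mp_j\nu_j\le\frac{p\nu}r
\qquad\mbox{and}\qquad\frac Qq\le\sum_{j\in J}\nu_j.
$$
As $1\le2rq+(1-2rq)_+$, it follows that
$$
\frac Qq\le2rQ+(1-2rq)_+\sum_{j\in J}\nu_j.
$$
Adding an index to $J$ cannot increase $(1-2rq)_+$. Hence, for every $j$,
$$
E\{(1-2rq)_+\mid j\in J\}\le E(1-2rq)_+\le E(1-rq)^2=r^2\var(q)\le rp.
$$
Thus $E(Q/q)\le2p\nu+p\nu$. Finally, $\sum_jp_j|\tilde u_j|^2\le\sum_jp_j|u_j|^2$ and (\ref{srs}) give
$$
\nu\le\frac1{1-p}\sum_j\|h_j-\mu_j\|^2.
$$
So $E(Q/q)\le b$, and the lemma follows from (\ref{twice}). $\Box$

\subsection{Normal Approximation Upper Bound}\label{na}

We use Esseen's smoothing inequality in the form obtained from Beurling's majorant of the sign function (Vaaler 1985, Theorem 13). If a distribution function $F$ with finite mean has characteristic function $\varphi$, then for every $T>0$,
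$$
\sup_x|F(x)-\Phi(x)|\le\int_{-T}^T\Big\{\frac1{2\pi|t|}+\frac1{2T}\Big(1-\frac{|t|}T\Big)\Big\}
|\varphi(t)-e^{-t^2/2}|\,dt+\frac{\sqrt{\pi/2}}T.
$$
Since $z(1-z)\le1/4$, the right side is at most
\begin{equation}\label{smooth}
\Big(\frac1\pi+\frac14\Big)\int_0^T|\varphi(t)-e^{-t^2/2}|\,\frac{dt}t+\frac{\sqrt{\pi/2}}T.
\end{equation}

Let $F$ and $\varphi$ belong to $\sum_jY_j$, and put $\eps=\max(\beta,\sqrt p)$. We may assume $\eps\le1/13$, so that $p\le1/169$. Take $T=1/(7\eps)$, which exceeds $1$. For $0<t\le T$ write $y=\eps t^2\max(t,1)$. Then
\begin{equation}\label{range}
y\le t^2/7,\qquad pt^2\le\eps^2t^2\le1/49,\qquad pt^4\le y/7.
\end{equation}

We share the factor $e^{t^2/2}$ among the groups in proportion to their sizes. Let
$$
\kappa_j=e^{p_jt^2/2},\qquad h_j=E(\kappa_je^{\ii tY_j}-1\mid B_j),
$$
and note that $1\le\kappa_j\le\kappa:=e^{1/98}<1.0103$. By the independence of the $\xi_j$, and in the notation of Lemma \ref{key},
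\begin{equation}\label{expand}
e^{t^2/2}\varphi(t)=E\prod_{j=1}^m(1+h_j)=1+\mu+\sum_{r=2}^mS_r.
\end{equation}
For permanents, related expansions were used by Roos (2015) and by Han and Niles-Weed (2024).

To estimate $\mu$, $a$ and $b$ we need, for real $x$,
\begin{align}
|e^{\ii x}-1-\ii x+x^2/2|&\le\tfrac16x^2\min(|x|,6),\label{t1}\\
|e^{\ii x}-1-\ii x|^2=\int_0^{|x|}2z(1-\cos z)\,dz&\le\tfrac12x^2\min(|x|,6).\label{t2}
\end{align}
The first is Taylor's bound, and the second follows from $1-\cos z\le\min(3z/4,2)$ for $z\ge0$. Note also that $\sum_jE\{(tY_j)^2\min(|tY_j|,6)\}\le y$.

(i) Put $\gamma_j=Ee^{\ii tY_j}$. Since $\sum_jEY_j^2=\sum_jp_j=1$,
$$
\mu=\sum_j\Big(\gamma_j-1+\frac{t^2EY_j^2}2\Big)+\sum_j\Big(\kappa_j-1-\frac{p_jt^2}2\Big)
+\sum_j(\kappa_j-1)(\gamma_j-1).
$$
We have $\kappa_j-1\le\kappa p_jt^2/2$ and $|\gamma_j-1|\le t^2EY_j^2/2$. By (\ref{t1}) and (\ref{range}),
$$
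|\mu|\le\frac y6+\frac{\kappa pt^4}8+\frac{\kappa pt^4}4\le0.221\,y,
\qquad\mbox{so}\quad|\mu|^2\le0.05\,y^2.
$$

(ii) Let $Z_j=\kappa_je^{\ii tY_j}-1-\ii tY_j$. Then $E(Z_j\mid B_j)$ has mean $\mu_j$ and coefficient $u_j'=u_j-\ii tv_j/\tau$. By (\ref{center}), $\sum_jp_ju_j=\sum_jp_ju_j'$. Jensen's inequality and (\ref{srs}) now give
$$
a\le\sum_j\left(|\mu_j|^2+p_j|u_j'|^2\right)\le\frac1{1-p}\sum_jE|Z_j|^2.
$$
The identity
$$
|\kappa_je^{\ii x}-1-\ii x|^2=\kappa_j|e^{\ii x}-1-\ii x|^2+(\kappa_j-1)^2-(\kappa_j-1)x^2,
$$
together with (\ref{t2}) and (\ref{range}), yields
$$
a\le\frac1{1-p}\Big(\frac{\kappa y}2+\frac{\kappa^2pt^4}4\Big)\le0.55\,y.
$$

(iii) Since $\|h_j-\mu_j\|\le\kappa\|e^{\ii tY_j}-1\|\le\kappa t\|Y_j\|$,
$$
b\le\frac{3\kappa^2pt^2}{1-p}\le3.1\,\eps^2t^2\le0.0633.
$$

Write $x_r=|\mu|^2/r^2+a/r+b$ and $\lambda=1/(2\sqrt e)$. With $z=y/r$,
$$
x_r\le0.05z^2+0.55z+0.0633\le0.563z^2+0.321z+0.0919\le\lambda^2e^{7z/2}.
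$$
The middle inequality holds because $0.513z^2-0.229z+0.0286$ has negative discriminant, and the last uses three terms of the exponential series. By (\ref{range}),
$$
x_r^{(r-2)/2}\le\lambda^{r-2}e^{7y/4}\le\lambda^{r-2}e^{t^2/4}.
$$
Lemma \ref{key} therefore gives
$$
|S_2|\le\frac{|\mu|^2}2+a+2b,\qquad
\sum_{r=3}^m|S_r|\le e^{t^2/4}\sum_{r\ge3}\frac{r^r\lambda^{r-2}}{r!}\Big(\frac{|\mu|^2}{r^2}+\frac ar+b\Big).
$$

For $0<\theta<1$, the classical tree series $\sum_{r\ge1}r^{r-k}(\theta e^{-\theta})^r/r!$ equals $\theta-\theta^2/2$, $\theta$ and $\theta/(1-\theta)$ for $k=2,1,0$. At $\theta=1/2$ we have $\theta e^{-\theta}=\lambda$. The coefficients of $|\mu|^2$, $a$ and $b$ in the last sum are thus
$$
\tfrac32e-2\sqrt e-\tfrac12<0.28,\qquad2e-2\sqrt e-1<1.14,\qquad4e-2\sqrt e-2<5.58.
$$
Inserting (i)--(iii) in (\ref{expand}), we obtain
\begin{align*}
|\varphi(t)-e^{-t^2/2}|\le{}&(0.771\,y+0.025\,y^2+6.2\,\eps^2t^2)\,e^{-t^2/2}\\
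&+(0.627\,y+0.014\,y^2+17.3\,\eps^2t^2)\,e^{-t^2/4}.
\end{align*}
The integrals of $y$, $y^2$ and $t^2$ over $(0,T)$ against $e^{-t^2/2}dt/t$ are at most $1.43\eps$, $8.1\eps^2$ and $1$. Against $e^{-t^2/4}dt/t$ they are at most $3.72\eps$, $64.1\eps^2$ and $2$. Hence
$$
\int_0^T|\varphi(t)-e^{-t^2/2}|\,\frac{dt}t\le3.44\,\eps+42\,\eps^2\le6.68\,\eps,
$$
and by (\ref{smooth}),
$$
\sup_x|F(x)-\Phi(x)|\le3.8\,\eps+8.8\,\eps=12.6\,\eps.
$$
This proves (\ref{bound}) for the standardization by $\tau$. Next, $P(W\le x)=F(x\sigma/\tau)$, and by (\ref{var}),
$$
\sup_x|\Phi(x\sigma/\tau)-\Phi(x)|\le\frac{|\log(\sigma/\tau)|}{\sqrt{2\pi e}}\le p\le\frac\eps{13}.
$$
So (\ref{bound}) holds for $W$.

Finally let $\omega=\sum_jE\{Y_j^2{\bf1}(|Y_j|>6)\}$. H\"older's inequality gives
$$
\beta\ge6\omega+(1-\omega)^{3/2}m^{-1/2}\ge m^{-1/2}.
$$
For equal groups $p=1/m$, so $\beta\ge\sqrt p$ and (\ref{equal}) follows. $\Box$

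\section{Proof of Proposition 1}

We let small groups carry most of the variance, and use large groups with small scores to force the total onto a lattice. Below, $C$ denotes absolute constants, and $\asymp$ means equality up to absolute positive factors.

Let $M\ge\max(4,\eta^{-6})$ be even, and put $h=\eta\sqrt M$. Take $M^2$ singletons and $M$ groups of size $K$, where $K$ is sufficiently large in terms of $M$. Then $n=M^2+MK$ is even and $1/(2M)\le p\le1/M$. Give half the subjects the value $z_i=1$ and the others $z_i=-1$. A singleton $\{i\}$ scores $z_i$. A large group $B$ scores the remainder of $z(B)$ modulo $h$, taken in $[0,h)$. Since $\sum_iz_i=0$, the total $U$ is always an integer multiple of $h$.

The score of a singleton has coefficient $z$. By symmetry, the score of a large group $B$ has coefficient $\theta z$ for some real $\theta$. As $\|z(B)\|^2\ge K/2$ by (\ref{srs}), we have $|\theta|\le h\sqrt{2/K}$. Thus $w=\theta'z$, where for large $K$
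$$
|\theta'|\le M^2/n+h\sqrt{2/K}\le2h/\sqrt K\le1/2.
$$
It follows that $1/2\le|d_j|\le3/2$ for singletons. For large groups, comparison with sampling with replacement gives $Ez(B)^4\le3K^2$, and so $E|d_j|^3\le Ch^3$. Therefore $\tau\asymp M$, and $\sigma\asymp M$ by (\ref{var}). Moreover,
$$
\beta\le C\,\frac{M^2+Mh^3}{M^3}=C\Big(\frac1M+\frac{\eta^3}{\sqrt M}\Big)\le\frac{2C\eta^3}{\sqrt M}.
$$
On the other hand, $W$ lies on a lattice of span $h/\sigma\asymp\eta/\sqrt M$. Its distribution function is constant on a half-open interval of that length containing $0$. Hence $\delta$ is at least half the increment of $\Phi$ over this interval, which is of order $\eta/\sqrt M$. Since $p\asymp1/M$ and $M$ may be arbitrarily large, both inequalities follow. The last claim follows on choosing $\eta$ with $C'C\eta^2<c$. $\Box$

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. {\em Int. Math. Res. Not.} 2011, 2177--2216.
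\item Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. {\em Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\item Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. {\em Methods Appl. Anal.} 13, 1--17.
\item Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. {\em Bernoulli} 21, 335--359.
\item de la Pe\~na, V. H. and Gin\'e, E. (1999). {\em Decoupling: From Dependence to Independence.} Springer.
\item Frolov, A. N. (2014). Esseen type bounds of the remainder in a combinatorial CLT. {\em J. Statist. Plann. Inference} 149, 90--97.
\item Ghosh, S. (2009). $L^p$ bounds for a central limit theorem with involutions. arXiv:0905.1150.
\item Goldstein, L. (2005). Berry--Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. {\em J. Appl. Probab.} 42, 661--683.
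\item Goldstein, L. and Rinott, Y. (2003). A permutation test for matching and its asymptotic distribution. {\em Metron} 61, 375--388. arXiv:math/0511427.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv preprint.
\item Hoeffding, W. (1951). A combinatorial central limit theorem. {\em Ann. Math. Statist.} 22, 558--566.
\item Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Refined Cram\'er-type moderate deviations by Stein's method under dependence. arXiv:2610.29078.
\item Loh, W.-L. (1996). On Latin hypercube sampling. {\em Ann. Statist.} 24, 2058--2080.
\item Owen, A. B. (1992). A central limit theorem for Latin hypercube sampling. {\em J. Roy. Statist. Soc. Ser. B} 54, 541--551.
\item Roos, B. (2015). On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices. {\em Proc. Amer. Math. Soc.} 143, 1785--1796.
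\item Roos, B. (2019). New inequalities for permanents and hafnians and some generalizations. arXiv preprint.
\item Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. {\em Theory Probab. Appl.} 67, 118--139.
\item Schneller, W. (1989). Edgeworth expansions for linear rank statistics. {\em Ann. Statist.} 17, 1103--1123. Corrected version, arXiv:2607.05284.
\item Stanley, R. P. (2013). {\em Algebraic Combinatorics: Walks, Trees, Tableaux, and More.} Springer.
\item Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. {\em Bull. Amer. Math. Soc.} 12, 183--216.
\end{description}
}

\end{document}
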